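\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Uniform Asymptotics for Fixed Transaction Costs\\ with Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with an arbitrary strictly increasing, concave utility consumes over an infinite horizon and pays a fixed fee $\lambda$ per trade. Investment opportunities are constant and the interest rate is positive. Whenever the frictionless value is finite, we show that the certainty equivalent loss equals an explicit multiple of $\lambda^{1/2}$ up to an error $O(\lambda^{2/3})$, \emph{uniformly in the utility}. The error is $O(\lambda^{3/4})$ if the Merton portfolio contains at least two risky assets. Examples show that neither exponent can be improved in general, and that without interest the loss can exceed every positive power of $\lambda$.
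\end{abstract}

\section{Introduction}

Fixed transaction costs rule out continuous rebalancing, and the resulting impulse control problems can rarely be solved. For a \emph{small} fee $\lambda$, however, a simple picture has emerged. Investors tolerate deviations of order $\lambda^{1/4}$ from their frictionless target and suffer a welfare loss of order $\lambda^{1/2}$.

This square-root law was derived formally by Korn \cite{korn} and by Lo, Mamaysky, and Wang \cite{lmw} for exponential utility, and by Atkinson and Wilmott \cite{aw} for fees proportional to wealth. Altarovici, Muhle-Karbe, and Soner \cite{ams} proved it for constant relative risk aversion, with an error $o(\lambda^{1/2})$, provided that the Merton portfolio has a nonzero position in every asset, including the safe one. They also derived the expansion formally for general utilities, as did Alcala and Fahim \cite{af}, but left its proof open. Later rigorous work treats exponential utility with It\^o prices \cite{feodoria} and the related problems of tracking and discrete hedging \cite{gl,crt}. For general utilities, Altarovici, Reppen, and Soner \cite{ars} establish dynamic programming and comparison under an asymptotic elasticity condition; their asymptotics are formal. With \emph{proportional} costs, general utilities are covered by \cite{st,pst}, under regularity assumptions on the frictionless solution.

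The present study asks how far the expansion of \cite{ams} extends and how accurate it is. In their market, it turns out to hold for \emph{every} strictly increasing, concave utility with finite frictionless value. Smoothness, Inada conditions, bounds on risk aversion, and nondegeneracy of the Merton portfolio can all be dropped. Moreover, the error in the certainty equivalent is at most
\[
C(\lambda^{2/3}R^{1/3}+\lambda),
\]
where $R$ is the risk tolerance of the frictionless value function and $C$ does not depend on the utility. If the Merton portfolio contains at least two risky assets, the bound improves to $C(\lambda^{3/4}R^{1/4}+\lambda)$.

Three examples mark the limits of this result. For a power utility investor who wants to put all her wealth into one stock, the error is exactly of order $\lambda^{2/3}$. For each number $d\geq2$ of risky assets, there are nondegenerate markets and utilities for which it is exactly of order $\lambda^{3/4}$. Finally, if the interest rate is zero, the square-root law itself fails: for a smooth Inada utility with finite value, the loss is at least of order $1/\log^2\lambda$.

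As in Jane\v cek and Shreve \cite{js}, the error bounds come from sub- and supersolutions. We use the quartic corrector of \cite{aw,ams} and the classical linearization of the frictionless problem in terms of marginal utility \cite{klss}. Two observations allow us to dispense with regularity assumptions. First, concavity alone bounds the slope of the risk tolerance, and also the local variation of this slope as a function of log marginal utility. Second, bounded variation suffices if the corrector is smoothed over the distance that log marginal utility travels between two trades.

Section 2 presents the model and the results, and Section 3 explains the exponents informally. The proofs are in Section 4, with two lemmas deferred to the appendices.

We write $\one=(1,\dots,1)^\top$ and $\Id$ for the identity matrix. Unless stated otherwise, the constants $C,c_*>0$ and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the market and the impatience rate.

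\section{Model and Main Results}

\subsection{Market, Trading Strategies, and Wealth Dynamics}

The market is that of \cite{ams}. The safe asset pays interest $r>0$, and $d$ risky assets follow
\[
dS^i_t=S^i_t\big(\mu^i dt+(\sigma\,dB_t)^i\big),
\]
where $\mu^i>r$, the matrix $\sigma$ is invertible, and $B$ is a $d$-dimensional Brownian motion. Between trades, the safe and risky positions evolve as
\[
dX_t=(rX_t-c_t)dt,\qquad dY^i_t=Y^i_t\,dS^i_t/S^i_t,
\]
for an adapted consumption rate $c_t\geq0$. Trades occur at stopping times increasing to infinity. Each trade redistributes the total wealth $Z=X+Y\cdot\one$ arbitrarily and reduces it by $\lambda>0$. A strategy is \emph{admissible} if, at all times, $Z_t\geq\lambda$ or all $d+1$ positions are nonnegative. We write $z=x+y\cdot\one$ and
\[
\kappa=\sigma^{-1}(\mu-r\one),\qquad \pi=(\sigma^\top)^{-1}\kappa .
\]

\subsection{Preferences}

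A \emph{utility} is any strictly increasing, concave function $U:(0,\infty)\to\R$. We set $U(0)=U(0+)$ and $\widetilde U(t)=\sup_{c\geq0}(U(c)-tc)$. For an impatience rate $\beta>0$, let
\[
v^\lambda(x,y)=\sup\E\Big[\int_0^\infty e^{-\beta t}U(c_t)dt\Big].
\]
The supremum is over admissible strategies starting from $(x,y)$, and the expectation is $-\infty$ if its negative part is infinite. The frictionless value function, with nonnegative wealth, is denoted by $v(z)$. For $z>\lambda$, the \emph{certainty equivalent loss} $p^\lambda(x,y)\in[0,z)$ is defined by
\[
v^\lambda(x,y)=v\big(z-p^\lambda(x,y)\big).
\]
It exists and is unique whenever $v$ is finite (cf.\ Appendix \ref{app:A}).

\subsection{Main Results}

We first describe the frictionless solution, using marginal utility $e^{-b}$ as the state variable. Let $I(b)$ maximize $U(c)-e^{-b}c$ over $c\geq0$, with $I(b)=\infty$ if there is no maximizer. Set
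\[
\nu=r-\beta-\tfrac12|\kappa|^2,\qquad \chi(s)=r-\nu s-\tfrac12|\kappa|^2s^2,\qquad \D f=rf-\nu f'-\tfrac12|\kappa|^2f''.
\]
Since $\chi(0)=r$ and $\chi(1)=\beta$, the roots of $\chi$ satisfy $s_-<0<1<s_+$. The resolvent is
\begin{equation}\label{eq:green}
\D^{-1}f(b)=\int_\R\Theta(t)f(b+t)dt,\qquad \Theta(t)=\frac{2\min\{e^{-s_+t},e^{-s_-t}\}}{|\kappa|^2(s_+-s_-)}.
\end{equation}
Define
\begin{equation}\label{eq:gRs}
g=\D^{-1}I,\qquad R=g',\qquad s=R'/R .
\end{equation}
If $v$ is finite, then $g:\R\to(0,\infty)$ is an increasing bijection with $v'(g(b))=e^{-b}$ (Lemma \ref{lem:merton}). Thus $R=-v'/v''$ is the risk tolerance, $s$ is its derivative with respect to wealth, and $R\pi$ is the Merton portfolio. The normalized portfolio gamma is
\[
\Gamma(s)=\sigma^\top\big(\diag[\pi]-s\pi\pi^\top\big)\sigma .
\]
For a positive semidefinite matrix $A\neq0$, let $a=a(A)>0$ be the unique solution of
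\begin{equation}\label{eq:a}
\Tr\big[(a^2\Id+8A)^{1/2}\big]=(d+4)a,
\end{equation}
and put $a(0)=0$. The coefficient of the square-root law is
\begin{equation}\label{eq:ell}
\ell=\D^{-1}\big[\sqrt R\;a(\Gamma(s)^2)\big].
\end{equation}

\begin{theorem}[Uniform Expansion]\label{thm:main}
Let $\rho=2/3$. There is a constant $C=C(r,\mu,\sigma,\beta)$ such that, for every utility with finite frictionless value, every $\lambda>0$, and every endowment with $z=g(b)>\lambda$,
\begin{equation}\label{eq:main}
\big|p^\lambda(x,y)-\lambda^{1/2}\ell(b)\big|\leq C\big(\lambda^{\rho}R(b)^{1-\rho}+\lambda\big).
\end{equation}
Moreover, $\ell(b)\leq C\sqrt{R(b)}$ and $R(b)\leq s_+z$.

If $\Gamma(s)\neq0$ for all $s\in[s_-,s_+]$, then \eqref{eq:main} holds with $\rho=3/4$. This is the case whenever $\pi$ has at least two nonzero entries.
\end{theorem}

The next two results show that neither exponent can be raised, even if the constant is allowed to depend on the utility and the endowment.

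\begin{theorem}[The Exponent $2/3$ Is Attained]\label{thm:23}
Suppose that $\pi=(\gamma,0,\dots,0)^\top$ and $\chi(1/\gamma)>0$, and let $U'(c)=c^{-\gamma}$. Then $v$ is finite, $\ell=0$, and, for every endowment with $z>0$,
\[
\liminf_{\lambda\downarrow0}\lambda^{-2/3}p^\lambda(x,y)>0 .
\]
\end{theorem}

\begin{theorem}[The Exponent $3/4$ Is Attained]\label{thm:34}
Let $d\geq2$. Suppose that $\mu^1=\dots=\mu^d$, that all entries of $\pi$ are nonzero, and that $s_0:=1/(\pi\cdot\one)<s_+$. Then there is a continuously differentiable Inada utility with finite value, for which $\Gamma(s)^2$ is constant and invertible, such that, for every endowment with $z=g(b)>0$,
\[
\limsup_{\lambda\downarrow0}\lambda^{-3/4}\big(p^\lambda(x,y)-\lambda^{1/2}\ell(b)\big)<0 .
\]
\end{theorem}

These assumptions hold, for example, for $d$ independent and identical stocks and sufficiently large $\beta$. We do not claim that $3/4$ is optimal in each individual market, or for power utility.

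Our last result is the only one in which we depart from the assumption $r>0$.

\begin{theorem}[Failure without Interest]\label{thm:zero}
Let $r=0$. There is a smooth, strictly concave Inada utility, with $v$ and $v^\lambda$ finite for $z>\lambda$, such that, for every endowment with $z>0$,
\[
\liminf_{\lambda\downarrow0}\,(\log\lambda)^2\,p^\lambda(x,y)>0 .
\]
\end{theorem}

\subsection{Interpretations and Implications}

\subsubsection*{The Size of an Investor}

For power utility, fees matter in relation to wealth \cite{ams}. In general, the relevant measure of size is risk tolerance, in line with the formal results of \cite{ams,kmk}. If $\pi$ has two nonzero entries, then $\ell\asymp\sqrt R$, and Theorem \ref{thm:main} gives
\[
c_*\sqrt{\lambda R}-C\lambda\leq p^\lambda\leq C\big(\sqrt{\lambda R}+\lambda\big).
\]
Hence no choice of utility avoids the square-root loss in such a market. In all markets with $r>0$, no investor loses more than $C\sqrt{\lambda z}$.

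\subsubsection*{Constant Relative Risk Aversion}

For $U'(c)=c^{-\gamma}$, the Merton proportions are $\pi_m=\pi/\gamma$, the consumption rate is $\chi(1/\gamma)$, and
\[
R=\frac z\gamma,\qquad \ell=\sqrt{\frac z\gamma}\;\frac{a(\Gamma(1/\gamma)^2)}{\chi(1/(2\gamma))}.
\]
For $d=1$ we have $a(\Gamma^2)=\gamma\sigma^2|\pi_m(1-\pi_m)|/\sqrt3$, which recovers the formula of \cite{ams}. Theorem \ref{thm:main} adds a rate that is uniform in $\gamma$. In particular, it remains valid as $\pi_m\to1$, and as $\gamma\to\infty$ with $z/\gamma$ held fixed.

\section{Heuristic Derivation of the Exponents}

This section is only meant as a guide to the proofs. Measure the deviation from the target by $\eta=\sigma^\top y/R-\kappa$. It costs $R|\eta|^2/2$ per unit of time and has diffusion matrix close to $\Gamma(s)$. A no-trade region of radius $\Delta$ therefore leads to a loss rate of order
\[
R\Delta^2+\lambda|\Gamma|^2/\Delta^2,
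\]
whose minimum is of order $|\Gamma|\sqrt{\lambda R}$. Formula \eqref{eq:ell} is the market price of this stream of losses.

If $\Gamma=0$, consumption still drains the safe account, as in the inventory model of Baumol \cite{baumol}. The loss rate is then $R\Delta^2+\lambda/\Delta$, which leads to $\lambda^{2/3}R^{1/3}$.

If $U$ is affine on an interval, then $\Gamma(s)$ jumps at some wealth level. About $\lambda^{-1/4}$ trading cycles cross this level. In each of them, the local approximation is off by an amount comparable to one fee. This suggests an error of order $\lambda^{3/4}$.

Finally, the expansion is meaningless where $R\lesssim\lambda$. The loss rate there is $O(\lambda)$, which a reserve of order $\lambda/r$ can finance forever. Without interest, no such reserve exists.

\section{Proofs}

We first prove Theorem \ref{thm:main} for smooth data, with constants that do not depend on the smoothness. The general case follows by approximation. The three examples are treated afterwards.

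\subsection{Preliminaries}

A \emph{profile} is a pair $(I,\Upsilon)$ of smooth real functions on $\R$ such that $I$ is nondecreasing and nonconstant, $\D^{-1}|I|<\infty$, and $\Upsilon'=e^{-b}I'$. Here $\Upsilon$ plays the role of $U\circ I$, but $I$ may be negative. Differentiation in $b'$ shows that
\begin{equation}\label{eq:fenchel}
\widetilde\Upsilon(b):=\Upsilon(b)-e^{-b}I(b)=\max_{b'}\big(\Upsilon(b')-e^{-b}I(b')\big).
\end{equation}
The profile \emph{dominates} $U$ if $\widetilde\Upsilon(b)\geq\widetilde U(e^{-b})$ for all $b$. We define $g,R,s,\ell$ by \eqref{eq:gRs} and \eqref{eq:ell}, and $F$ by
\begin{equation}\label{eq:F}
\beta F=\widetilde\Upsilon+e^{-b}\big(rg+\tfrac12|\kappa|^2R\big).
\end{equation}
For a utility, we use the same definition with $\widetilde\Upsilon(b)=\widetilde U(e^{-b})$. In both cases, $\widetilde\Upsilon'=e^{-b}I$ and $\D g=I$ give $F'=e^{-b}R$. We shall often use that $|(\D^{-1}f)'|\lesssim\D^{-1}|f|$.

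\begin{lemma}\label{lem:merton}
A utility has finite frictionless value if and only if $\D^{-1}I<\infty$. In this case $g$ maps $\R$ onto $(0,\infty)$ and $v\circ g=F$. For every such utility and every profile,
\begin{equation}\label{eq:apriori}
R>0,\qquad s_-\leq s\leq s_+,\qquad |I-rg|\lesssim R,\qquad \ell+|\ell'|\lesssim\sqrt R,
\end{equation}
and $R\leq s_+g$ if $I\geq0$. For every profile and $0\leq\alpha\leq1/2$,
\begin{equation}\label{eq:bv}
\D^{-1}\big[R^\alpha(1+|s'|)\big]\lesssim R^\alpha .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:A}. Next, we recall the corrector of \cite{aw,ams}; compare also \cite{gl}. For $A\neq0$ and $a=a(A)$, set $N=N(A)=(a\Id+(a^2\Id+8A)^{1/2})^{-1}$. Diagonalizing $A$ and using \eqref{eq:a}, we find
\begin{equation}\label{eq:riccati}
2aN+8NAN=\Id,\qquad 2\Tr[AN]=a,\qquad \frac{\Id}{6a}\leq N\leq\frac{\Id}{2a}.
\end{equation}
By the implicit function theorem, $a$ and $N$ are smooth near every positive semidefinite $A\neq0$, singular or not. They are homogeneous of degrees $1/2$ and $-1/2$. In particular, $a(A)^2\asymp\Tr A$, and the maps $A\mapsto a(A)^2$ and $\Gamma\mapsto a(\Gamma^2)$ are Lipschitz.

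Let $\phi(q)=1-((1-q)^+)^2$. For a constant $R>0$, put $q=\sqrt{R/\lambda}\,\eta^\top N\eta$ and $W=\phi(q)$. Then \eqref{eq:riccati} yields
\begin{equation}\label{eq:cell}
\frac R2|\eta|^2+\frac\lambda2\Tr[AW_{\eta\eta}]=a\sqrt{\lambda R}\qquad\text{on }\{q\leq1\}.
\end{equation}
Since $\phi$ is $C^1$ and piecewise quadratic, It\^o's formula applies to it. We use the left second derivative at $q=1$.

\subsection{A Verification Lemma}

Fix a profile and a smooth function $k$ with $\D^{-1}|k|<\infty$, to be thought of as a loss rate. Set
\[
P=\D^{-1}k,\qquad G=g+P-P'.
\]
On an interval where $G'>0$, define $V$ by $V\circ G=F-e^{-b}P'$. Direct differentiation and \eqref{eq:F} show that, at the point $G(b)$,
\begin{equation}\label{eq:V}
V'=e^{-b},\qquad V''=-e^{-b}/G',\qquad \beta V=\widetilde\Upsilon+e^{-b}\big(rG-k+\tfrac12|\kappa|^2G'\big).
\end{equation}
Let $W(x,y)\in[0,1]$ be smooth, or of the form $\phi(q)$ with $q$ smooth. Put
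\[
\Psi=V(z-\lambda W),\qquad \hat b=G^{-1}(z-\lambda W),\qquad \zeta=\sigma^\top\diag[y](\one-\lambda W_y).
\]
Let $\Lc^c$ be the generator of $(X,Y)$ for the consumption rate $c$, and let $\Lc_0^c$ be the same operator with $\mu$ replaced by $r\one$. Then
\[
\Lc^c(z-\lambda W)=rz-c-\lambda\Lc^c_0W+\kappa\cdot\zeta .
\]
For $c=I(b')$, the chain rule, \eqref{eq:V}, and \eqref{eq:fenchel} therefore give
\begin{equation}\label{eq:H}
e^{\hat b}\big(\Lc^c\Psi-\beta\Psi+\Upsilon(b')\big)\leq H(b'):=k(\hat b)+r\lambda W-\frac{|\zeta-G'(\hat b)\kappa|^2}{2G'(\hat b)}-\lambda\Lc_0^cW,
\end{equation}
with equality for $b'=\hat b$.

\begin{lemma}\label{lem:ver}
Let the profile dominate $U$, and let $z_0\geq0$. Suppose that $V$ is defined on $[z_0-\lambda,\infty)$, and that $\Psi_x>0$ and $H(-\log\Psi_x)\leq0$ on $\{z\geq z_0\}$. Then, for every $b$ in the interval under consideration,
\begin{equation}\label{eq:ver}
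v^\lambda(x,y)\leq V(z+z_0)\leq F(b)+e^{-b}\big(z+z_0-g(b)-P(b)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b'=-\log\Psi_x$. Domination gives $U(c)-c\Psi_x\leq\Upsilon(b')-I(b')\Psi_x$, so that $\Lc^c\Psi-\beta\Psi+U(c)\leq0$ for all $c\geq0$. As $rz_0\Psi_x\geq0$, the function $\Psi(x+z_0,y)$ satisfies the same inequality on $\{z\geq0\}$. Since $V(z-\lambda)\leq\Psi\leq V(z)$, it is bounded from below and no trade increases it.

Apply It\^o's formula along an admissible strategy whose utility has integrable negative part. Localize, and let first the localizing times and then the horizon tend to infinity. This gives the first inequality. The second is the tangent inequality for the concave function $V$ at $G(b)$.
\end{proof}

\subsection{Sub- and Supersolutions}\label{sec:sub}

In this section, we fix a profile with
\begin{equation}\label{eq:K}
R\geq K\lambda\quad\text{on }\R,
\end{equation}
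for a large constant $K$. Write $\eps=(\lambda/R)^{1/4}$, which is a function of $b$, and $\vartheta=4\rho-2\in\{2/3,1\}$. The next lemma provides a smoothing scale $h$, a bound $\omega$ for the oscillation of $s$ on this scale, and a smoothed risk tolerance $\hat R$. It is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:smooth}
If $K$ is large enough, there are a positive function $h$ and smooth positive functions $\omega,\hat R$ such that, with $\hat s=\hat R'/\hat R$ and $j=1,2$,
\begin{gather}
\eps\lesssim h\lesssim\eps^\vartheta,\qquad h\lesssim\omega\lesssim1,\qquad (|\Gamma(s)|+\omega)h^2\asymp\eps^2,\label{eq:s1}\\
|\log(\hat R/R)|\lesssim h\omega,\qquad|\hat s-s|\lesssim\omega,\qquad|\hat s^{(j)}|+|\omega^{(j)}|\lesssim\omega h^{-j},\label{eq:s2}\\
\D^{-1}[\sqrt R\,\omega]\lesssim\sqrt R\,\eps^\vartheta.\label{eq:s3}
\end{gather}
\end{lemma}

For a constant $C_1\geq1$, define
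\[
\hat A=\Gamma(\hat s)^2+\omega^2\Id,\qquad m=a(\hat A),\qquad Q=\sqrt{\hat R/\lambda}\;N(\hat A),\qquad k_\pm=\sqrt{\lambda\hat R}\,(m\pm C_1\omega).
\]
For $k=k_+$ or $k=k_-$ and the corresponding $G$, set
\[
b=G^{-1}(z),\qquad\eta=\frac{\sigma^\top y}{\hat R(b)}-\kappa,\qquad q=\eta^\top Q(b)\eta,\qquad W=\phi(q).
\]

\begin{proposition}\label{prop:sub}
The constants $C_1$ and $K$ can be chosen, independently of $\lambda$ and the profile, so that $G$ is an increasing diffeomorphism of $\R$,
\begin{equation}\label{eq:P}
|P|+|P'|\lesssim\sqrt{\lambda R},\qquad|P-\sqrt\lambda\,\ell|+|P'-\sqrt\lambda\,\ell'|\lesssim\lambda^\rho R^{1-\rho},
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] For $k=k_-$, we have $\Psi_x>0$ and $H(-\log\Psi_x)\leq0$ everywhere.
\item[(ii)] For $k=k_+$, we have $H(\hat b)\geq0$ on $\{q\leq1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
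We take $K\geq C_1^6$, so that $C_1\eps^\vartheta\leq1$. Implicit constants in this proof do not depend on $C_1$ or $K$.

\emph{Step 1: The coefficients.} By Lemma \ref{lem:smooth}, $m\asymp|\Gamma(s)|+\omega$. Hence
\begin{equation}\label{eq:scales}
\eps\lesssim h\lesssim\omega\lesssim m\lesssim1,\qquad mh^2\asymp\eps^2,\qquad Q\asymp(mh)^{-2}\Id .
\end{equation}
Also, $|\hat A-\Gamma(s)^2|\lesssim m\omega$ and $|\hat A^{(j)}|\lesssim m\omega h^{-j}$. The homogeneity of $a$ and $N$ gives
\begin{equation}\label{eq:Q}
|m-a(\Gamma(s)^2)|\lesssim\omega,\qquad|m'|\lesssim\frac\omega h,\qquad|Q^{(j)}|\lesssim\frac{\omega}{mh^j}|Q|,\quad j=1,2.
\end{equation}
Thus $|k-\sqrt{\lambda R}\,a(\Gamma(s)^2)|\lesssim C_1\sqrt{\lambda R}\,\omega$. Now \eqref{eq:s3} and \eqref{eq:apriori} yield \eqref{eq:P}, with a factor $C_1$ in the second estimate only.

Next, $|k|\lesssim R\eps^2(1+C_1\omega)\lesssim Rh\omega$ and $|k'|\lesssim C_1R\eps^2\omega/h\lesssim R$. The equation $\D P=k$ gives $|P''|\lesssim Rh\omega$ and $|P'''|\lesssim R$. Therefore
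\begin{equation}\label{eq:G}
|G-g|\lesssim R\eps^2,\qquad|G'-R|+|\hat R-R|\lesssim Rh\omega,\qquad|G''|\lesssim R.
\end{equation}
For large $K$, it follows that $G'\geq R/2\geq K\lambda/2$. So $G$ is a diffeomorphism, and $|\hat b-b|\lesssim\eps^4$.

\emph{Step 2: The no-trade region.} Let $q\leq1$, so that $|\eta|\lesssim mh$. As a function of $(b,\eta)$, the corrector satisfies
\[
|W_\eta|\lesssim\frac1{mh},\quad|W_{\eta\eta}|\lesssim\frac1{m^2h^2},\quad|W_b|\lesssim\frac\omega{mh},\quad|W_{b\eta}|\lesssim\frac\omega{m^2h^2},\quad|W_{bb}|\lesssim\frac\omega{mh^2},
\]
by \eqref{eq:scales} and \eqref{eq:Q}. In particular, $\lambda|W_x|\lesssim\eps^4/(mh)\lesssim\eps^2$. Hence $\Psi_x=e^{-\hat b}(1-\lambda W_x)>0$, and both $b'=\hat b$ and $b'=-\log\Psi_x$ satisfy $|b'-b|\leq1$. For $c=I(b')$, \eqref{eq:apriori} and \eqref{eq:G} then give $|rz-c|\lesssim R$.

Under $\Lc_0^c$, the coordinate $b$ consequently has drift $O(1)$. Its diffusion vector is
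\[
\varsigma=(\hat R/G')(\kappa+\eta)=\kappa+O(\omega).
\]
The coordinate $\eta$ has drift $O(1+|\hat s'|)=O(\omega/h)$ and diffusion matrix
\[
\sigma^\top\diag[y/\hat R]\sigma-\hat s(\kappa+\eta)\varsigma^\top=\Gamma(\hat s)+O(\omega).
\]
So its covariance matrix is $\hat A+O(m\omega)$, and its covariance with $b$ is $O(m)$. It follows that
\[
\Lc_0^cW=\tfrac12\Tr[\hat AW_{\eta\eta}]+O\big(\omega/(mh^2)\big).
\]
In view of \eqref{eq:cell} and $\lambda/(mh^2)\asymp R\eps^2$, this means
\[
\lambda\Lc^c_0W=\sqrt{\lambda\hat R}\,m-\tfrac12\hat R|\eta|^2+O(R\eps^2\omega).
\]
The diffusion vector of $\lambda W$ is $O(\lambda/h)=O(Rh\omega)$. With \eqref{eq:G}, we obtain
\begin{equation}\label{eq:disp}
\frac{|\zeta-G'(\hat b)\kappa|^2}{2G'(\hat b)}=\tfrac12\hat R\,|\eta+O(h\omega)|^2\,(1+O(h\omega)),
\end{equation}
which equals $\frac12\hat R|\eta|^2+O(R\eps^2\omega)$. Finally, $r\lambda W\lesssim R\eps^2\omega$, and replacing $b$ by $\hat b$ changes $\sqrt{\lambda\hat R}\,m$ by $O(R\eps^2\omega)$. Altogether,
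\begin{equation}\label{eq:res}
H(b')=\pm C_1\big(\sqrt{\lambda\hat R}\,\omega\big)(\hat b)+O(R\eps^2\omega).
\end{equation}

\emph{Step 3: The trade region.} If $q>1$, then $W=1$ locally, and \eqref{eq:disp} still holds. By \eqref{eq:riccati},
\[
|\eta|^2\geq\eta_0^2:=2m\sqrt{\lambda/\hat R}\asymp m^2h^2.
\]
Hence $|\eta+O(h\omega)|^2\geq\eta_0^2-C\eta_0h\omega$, and \eqref{eq:disp} is at least $\sqrt{\lambda\hat R}\,m-CR\eps^2\omega$. So \eqref{eq:res} holds with ``$\leq$''.

By \eqref{eq:s2}, $(\sqrt{\lambda\hat R}\,\omega)(\hat b)\asymp R\eps^2\omega$. Choosing first $C_1$ and then $K$ large proves (i) and (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

From now on, $C_1$ and $K$ are fixed. Write $\Ec=\lambda^\rho R^{1-\rho}+\lambda$. We claim that, for every $b_0\in\R$,
\begin{align}
v^\lambda(x,y)&\leq F+e^{-b_0}\big(z-g-\sqrt\lambda\,\ell+C\Ec\big),\label{eq:up}\\
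v^\lambda(x,y)&\geq F-e^{-b_0}\big(\sqrt\lambda\,\ell'+C\Ec\big)\qquad\text{if }z\geq g+\sqrt\lambda(\ell-\ell')+C\Ec,\label{eq:low}
\end{align}
where the functions on the right are evaluated at $b_0$.

To enforce \eqref{eq:K}, we shall replace a profile by another one, marked with the index $1$, such that $0\leq I_1'-I'\lesssim\lambda$. Then $|R_1-R|+|R_1'-R'|\lesssim\lambda$, and so $|s_1-s|\lesssim\min\{1,\lambda/R\}$. The functions to which $\D^{-1}$ is applied in \eqref{eq:ell} therefore differ by $O(\sqrt\lambda)$, and
\begin{equation}\label{eq:stable}
|\ell_1-\ell|+|\ell_1'-\ell'|\lesssim\sqrt\lambda,\qquad\Ec_1\lesssim\Ec .
\end{equation}

\emph{Step 1: Inequality \eqref{eq:up} holds for the data of any profile that dominates $U$.} Set
\[
I_1=I+rK\lambda(b-b_0),\qquad\Upsilon_1=\Upsilon+rK\lambda(e^{-b_0}-e^{-b}).
\]
Then $R_1=R+K\lambda$. The new profile also dominates $U$, because
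\[
\widetilde\Upsilon_1-\widetilde\Upsilon=rK\lambda e^{-b}\big(e^{b-b_0}-1-(b-b_0)\big)\geq0 .
\]
At $b_0$, we have $g_1-g=O(\lambda)$ and $F_1-F=O(\lambda e^{-b_0})$. The assertion follows from Proposition \ref{prop:sub}(i), Lemma \ref{lem:ver} with $z_0=0$, \eqref{eq:P}, and \eqref{eq:stable}.

\emph{Step 2: Inequality \eqref{eq:low} holds for the data of any profile with bounded $I\geq0$ and $\Upsilon\leq U\circ I$.} In this case, $R$ is integrable and $\log R$ is Lipschitz, so $R(\pm\infty)=0$. If $R(b_0)>K\lambda$, let $(b_-,b_+)$ be the component of $\{R>K\lambda\}$ containing $b_0$; it is bounded. Otherwise, let $b_-=b_+=b_0$. In both cases, $R(b_\pm)\leq K\lambda$.

For a large constant $L\geq K$, choose a smooth function $j$ with
\[
0\leq j'\leq L\lambda,\qquad j'=L\lambda\ \text{ outside }(b_-,b_+),\qquad0\leq j\leq\lambda\ \text{ on }[b_-,b_+].
\]
Set $I_1=I+j$ and $\Upsilon_1=\Upsilon-\int_b^\infty e^{-t}j'(t)dt$. Outside $(b_-,b_+)$, we have $R_1-R=\D^{-1}j'\geq c_*L\lambda$. So \eqref{eq:K} holds for $R_1$ if $L$ is large. Construct $P,G,V,W$ from this profile, with $k=k_+$.

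We first compare $V$ with the utility of holding cash. The difference $F_1-F$ vanishes at $+\infty$ and has derivative $e^{-b}\D^{-1}j'$, where $\log\D^{-1}j'$ is Lipschitz. Together with \eqref{eq:F}, \eqref{eq:apriori}, and \eqref{eq:P}, this shows that, at $b=b_\pm$,
\[
F_1-F\leq-c_*L\lambda e^{-b},\qquad F\leq\Upsilon/\beta+CK\lambda e^{-b},\qquad|P'|\leq C\sqrt L\,\lambda,
\]
with constants independent of $L$. We can therefore fix $L$, independently of the profile, so that
\begin{equation}\label{eq:cash}
V(G(b_\pm))\leq U(I(b_\pm))/\beta .
\end{equation}
On $[b_-,b_+]$, we have $g_1-g=O(\lambda)$ and hence $G=g+O(\sqrt{\lambda R}+\lambda)$. Thus $G(b_\pm)\geq I(b_\pm)/r-C\lambda$. By monotonicity, $G\geq-C\lambda$ on $[b_-,b_+]$.

Now suppose that $z\geq G(b_0)+C'\lambda$ for a large constant $C'$, and consider the following strategy. The initial trade sets up an account with wealth $G(b_0)$ and $\eta=0$. The remaining wealth is kept as a safe reserve. From the account, consume $I_1(\hat b)$, and trade back to $\eta=0$ whenever $q$ reaches $1$. Such a trade lowers wealth by $\lambda$ and $W$ from $1$ to $0$, so $\hat b$ and $\Psi$ do not jump. At the first time $\theta$ with $\hat b\in\{b_-,b_+\}$, liquidate and consume $I(\hat b_\theta)$ forever.

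The reserve ensures solvency and makes the last step affordable. Before $\theta$, the account stays in a compact set on which the feedback is Lipschitz. Each restart is a fixed distance away from $\{q=1\}$, so the trading times do not accumulate. Moreover, $U\circ I_1\geq U\circ I\geq\Upsilon_1$ on $[b_-,b_+]$. It\^o's formula, Proposition \ref{prop:sub}(ii), the equality case of \eqref{eq:H}, and \eqref{eq:cash} now give
\[
v^\lambda(x,y)\geq V(G(b_0))=F_1(b_0)-e^{-b_0}P'(b_0).
\]
Since $F_1-F=O(\lambda e^{-b})$, the assertion follows from \eqref{eq:P} and \eqref{eq:stable}.

\emph{Step 3: Approximation.} Let $\varrho_n$ be smooth probability densities supported in $[0,1/n]$. The formulas
\[
\widetilde\Upsilon_n(b)=\int\widetilde U(e^{-b-t})\varrho_n(t)dt,\qquad I_n(b)=\int e^{-t}I(b+t)\varrho_n(t)dt
\]
define profiles that dominate $U$. For Step 2, use densities supported in $[-1/n,0]$ instead, and replace $U$ and $I$ by $U(\cdot\wedge n)$ and $I\wedge n$. Then $I_n$ is bounded and $\widetilde\Upsilon_n(b)\leq\widetilde U(e^{-b})$. Biconjugation and \eqref{eq:fenchel} give $U\circ I_n\geq\Upsilon_n$.

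In both cases, $I_n\to I$ a.e.\ and $0\leq I_n\leq eI(\cdot+1)$. By dominated convergence, $g_n,R_n,F_n$ converge pointwise to $g,R,F$. The equation $\D g_n=I_n$ shows that $s_n\to s$ a.e. As $R_n\lesssim g$ and $\D^{-1}\sqrt g<\infty$, we also get $\ell_n\to\ell$ and $\ell_n'\to\ell'$. After enlarging $C$, \eqref{eq:up} and \eqref{eq:low} therefore hold for the data of $U$ itself.

\emph{Step 4: Certainty equivalents.} Recall that $R\leq s_+g$ and that $g$ has range $(0,\infty)$. By continuity, there is a $b_0$ for which the bracket in \eqref{eq:up} vanishes. Then $v^\lambda\leq v(g(b_0))$, that is,
\[
p^\lambda\geq\sqrt\lambda\,\ell(b_0)-C\Ec(b_0).
\]
For the opposite bound we may assume $z>C\lambda$, since $p^\lambda<z$. Choose a new $b_0$ with equality in the condition of \eqref{eq:low}. The concavity of $v$ then gives
\[
p^\lambda\leq\sqrt\lambda\,\ell(b_0)+2C\Ec(b_0).
\]

It remains to replace $b_0$ by $b=g^{-1}(z)$. In both cases, $|z-g(b_0)|\lesssim\sqrt{\lambda R(b_0)}+\lambda$. As functions of wealth, $R$ and $\ell$ have derivatives $s=O(1)$ and $\ell'/R=O(R^{-1/2})$. If $R(b_0)/\lambda$ exceeds a sufficiently large constant, it follows that $R\asymp R(b_0)$ between $b_0$ and $b$, and that $\sqrt\lambda\,|\ell(b)-\ell(b_0)|\lesssim\lambda$. Otherwise, $R$, $\Ec$, and $\sqrt\lambda\,\ell$ are $O(\lambda)$ at both points. This proves \eqref{eq:main}.

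The bounds on $\ell$ and $R$ are part of Lemma \ref{lem:merton}. Finally, $\diag[\pi]=s\pi\pi^\top$ is impossible if $\pi$ has two nonzero entries. \qed

\subsection{Proof of Theorem \ref{thm:23}}

Here $I=e^{b/\gamma}$ and $g=I/c_m$, with $c_m=\chi(1/\gamma)$. Hence $v$ is finite, $R=g/\gamma$, and $\Gamma(s)=0$. Choose a smooth, compactly supported $\psi:\R^d\to[0,1]$ and $\delta>0$ such that
\[
\frac{|\xi|^2}{4\gamma}+c_m\,\kappa\cdot\nabla\psi(\xi)\geq2\delta,\qquad\xi\in\R^d .
\]
A small multiple of any such function with $\kappa\cdot\nabla\psi>0$ on the closed unit ball will do. We apply Lemma \ref{lem:ver} to the profile $(I,U\circ I)$, with
\[
k=\delta\lambda^{2/3}g^{1/3},\qquad\Delta=(\lambda/z)^{1/3},\qquad\xi=\frac{\gamma\sigma^\top y/z-\kappa}{\Delta},\qquad W=\psi(\xi).
\]
Then $P=k/\chi(1/(3\gamma))$ and $\lambda W_x=O(\Delta^2)$. For small $\Delta$, the quantities $k(\hat b)$, $G'(\hat b)$, and $c=I(-\log\Psi_x)$ thus equal $\delta z\Delta^2$, $z/\gamma$, and $c_mz$, up to factors $1+O(\Delta^2)$.

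Under $\Lc_0^c$, the weights $w=y/z$ have diffusion matrix $(\diag[w]-ww^\top)\sigma$ and drift
\[
(c/z)w-(\diag[w]-ww^\top)\sigma\sigma^\top w.
\]
On the support of $\psi$, we have $w=\pi/\gamma+O(\Delta)$ and $\diag[w]-ww^\top=O(\Delta)$. So $\xi$ has bounded diffusion matrix and drift $c_m\kappa/\Delta+O(1)$ there. Consequently, for all $\xi$,
\[
\lambda\Lc_0^cW=z\Delta^2\big(c_m\kappa\cdot\nabla\psi+O(\Delta)\big),\qquad\zeta-G'(\hat b)\kappa=\frac{z\Delta}\gamma\big(\xi+O(\Delta)\big).
\]
It follows that $H\leq z\Delta^2(-\delta+O(\Delta))\leq0$ for $z\geq z_0:=C\lambda$. Now \eqref{eq:ver}, at $b=g^{-1}(z)$, gives
\[
v^\lambda(x,y)\leq v(z)-v'(z)\big(c_*\lambda^{2/3}z^{1/3}-C\lambda\big)
\]
for small $\lambda$, which implies the assertion. \qed

\subsection{Proof of Theorem \ref{thm:34}}

We construct a utility for which one eigenvalue of the portfolio gamma changes sign at $b=0$. The corrector equation only involves $\Gamma^2$ and does not register this. However, a path that crosses $b=0$ starts to undo the deviation it has accumulated.

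\emph{Step 1: The utility.} Since the expected returns are equal, $\Gamma(0)\kappa=(\mu^1-r)\kappa=s_0|\kappa|^2\kappa$. Thus $s_0>0$ and $\Gamma(s_0)\kappa=0$. Fix $0<\delta<\min\{s_0,s_+-s_0\}$. Then
\[
A:=\Gamma(s_0\pm\delta)^2=\Gamma(s_0)^2+\delta^2|\kappa|^2\kappa\kappa^\top
\]
does not depend on the sign. It is invertible, because $\Gamma(s_0)$ agrees with the invertible matrix $\Gamma(0)$ on $\kappa^\perp$. Write $a=a(A)$ and $N=N(A)$. Set
\[
R(b)=e^{s_0b-\delta|b|},\qquad g(b)=\int_{-\infty}^bR(t)dt,\qquad I=\D g .
\]
Away from $0$, we have $I'=\chi(s)R>0$. At $0$, the function $I$ jumps up by $\delta|\kappa|^2$. Also, $I(-\infty)=0$ and $I(\infty)=\infty$. Hence $U'(c)=e^{-b}$ for $c\in[I(b-),I(b+)]$ defines a $C^1$ Inada utility. Since $g$ is bounded at $-\infty$ and $o(e^{s_+b})$ at $+\infty$, we have $\D^{-1}I=g$.

\emph{Step 2: The strategy.} Fix the endowment and $L\geq|g^{-1}(z)|+1$, and let $\varepsilon=\lambda^{1/4}\to0$. In this proof, $O(\cdot)$ may depend on $L$. The constants $C,C_0,c_*$ may depend on $z$ and $\delta$, but not on $L$.

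Put $b_t=g^{-1}(Z_t)$ and $\eta_t=\sigma^\top Y_t/R(b_t)-\kappa$, and consume at the rate $I(b_t)$. At times $0=\tau_0<\tau_1<\cdots$, trade to $\eta=0$. For the cycle starting at $\tau_n$, write $b_\circ=b_{\tau_n}$ and $w_t=B_{\tau_n+t}-B_{\tau_n}$. Its length is
\[
T=\varepsilon\wedge\inf\big\{t:\ w_t^\top ANw_t=\sqrt{\lambda/R(b_\circ)}\big\}.
\]
At the first trading time $\tau_*$ with $|b|\geq L$ after the fee, liquidate instead. Then round wealth down to a multiple of $\lambda$ and follow a $\lambda$-optimal strategy. Only finitely many such strategies are needed.

Given the price path, $X$ solves a scalar differential equation whose right side is the sum of a linear and a nonincreasing function. With the jump of $I$ filled in, this equation has a unique, hence adapted, solution. During a cycle, $w_t$, $\eta$, and $b-b_\circ$ are $O(\varepsilon)$, so the strategy is solvent. Moreover, $T/\varepsilon^2$ has uniform exponential tails and its mean is bounded away from zero. In particular,
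\begin{equation}\label{eq:count}
\E\sum_{\tau_n<\tau_*}e^{-\beta\tau_n}=O(\varepsilon^{-2}).
\end{equation}
Wealth has nonvanishing volatility, so it spends no time at $g(0)$, and It\^o's formula applies to piecewise smooth $C^1$ functions of it. Between trades,
\begin{equation}\label{eq:db}
db=\big(\nu+|\kappa|^2+(1-s)\kappa\cdot\eta-\tfrac s2|\eta|^2\big)dt+(\kappa+\eta)\cdot dB .
\end{equation}
At $\eta=0$, the drift of $e^{-\beta t-b}f(b)$ is therefore $-e^{-\beta t-b}\D f(b)$.

\emph{Step 3: One cycle.} Let $\Phi=F-\sqrt\lambda\,e^{-b}\ell$. Define the deficit of the $n$-th cycle by
\[
D_n=\Phi(b_\circ)-\E_n\Big[\int_0^Te^{-\beta t}U(c_{\tau_n+t})dt+e^{-\beta T}\Phi(b_{\tau_{n+1}})\Big],
\]
where $\E_n$ is the conditional expectation at $\tau_n$. By \eqref{eq:F}, \eqref{eq:db}, and $\D\ell=a\sqrt R$,
\begin{equation}\label{eq:Dn}
D_n=\E_n\Big[\int_0^Te^{-\beta t}\Big(e^{-b}\big(\tfrac R2|\eta|^2-a\sqrt{\lambda R}\big)+\sqrt\lambda\,f_0(b)\,\kappa\cdot\eta\Big)dt+\lambda e^{-\beta T-b_{\tau_{n+1}}}\Big]+O(\varepsilon^6).
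\end{equation}
Here $f_0$ does not depend on $\lambda$ and is smooth on each side of $0$, up to the boundary. It\^o's formula and \eqref{eq:cell}, applied to $\Gamma(s_0+\delta)w_t$, show that
\begin{equation}\label{eq:zero}
\E_n\Big[\int_0^T\big(\tfrac12R(b_\circ)\,w_t^\top Aw_t-a\sqrt{\lambda R(b_\circ)}\big)dt\Big]+\lambda=O(\varepsilon^6).
\end{equation}
The error comes from the exponentially unlikely event $T=\varepsilon$.

Call a cycle \emph{near} if $|b_\circ|\leq C_0\varepsilon$, where $C_0$ is so large that the other cycles cannot reach $b=0$. Write $e_t=\varepsilon^2+t$. The explicit form of the prices gives $b=b_\circ+\kappa\cdot w_t+O(e_t)$ in every cycle.

If the cycle is not near, all coefficients are smooth along it. Taylor expansion then gives
\[
\eta=\Gamma(s(b_\circ))w_t+\Pi(t,w_t)+O(\varepsilon e_t),
\]
where $\Pi$ is the sum of a quadratic form in $w_t$ and a multiple of $t$. Up to $O(e_t^2)$, the integrand in \eqref{eq:Dn} thus equals $e^{-b_\circ}$ times that in \eqref{eq:zero}, plus an odd function of $w_t$. The fee term is $\lambda e^{-b_\circ}(1-\kappa\cdot w_T+O(e_T))$. Since $T$ is invariant under $w\mapsto-w$, the odd terms have mean zero. Hence $D_n=O(\varepsilon^6)$.

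In a near cycle,
\[
\eta=\Gamma(s_0)w_t+\delta\big(|b_\circ+\kappa\cdot w_t|-|b_\circ|\big)\kappa+O(e_t).
\]
The first two terms are orthogonal, and $(|u'|-|u|)^2=(u'-u)^2-4(uu')^-$. So \eqref{eq:Dn} and \eqref{eq:zero} give
\begin{equation}\label{eq:gain}
D_n=-2\delta^2|\kappa|^2\,\E_n\Big[\int_0^T\big(b_\circ(b_\circ+\kappa\cdot w_t)\big)^-dt\Big]+O(\varepsilon^5).
\end{equation}
Let $t_0=\max\{\kappa\cdot w:w^\top ANw=1\}$; we may assume $C_0\geq t_0$. Call a cycle \emph{good} if $b_\circ/\varepsilon\in[t_0/4,t_0/2]$. By \eqref{eq:gain} and Brownian scaling, $D_n\leq-c_*\varepsilon^4$ in good cycles and $D_n\leq O(\varepsilon^5)$ in all near cycles.

\emph{Step 4: Counting cycles.} Let $\Nc$ and $\Nc'$ be the contributions of the near and the good cycles to \eqref{eq:count}. Uniformly for $b_\circ/\varepsilon$ in bounded sets, the rescaled increment $(b_{\tau_{n+1}}-b_\circ)/\varepsilon$ converges in law to $\kappa\cdot w$, evaluated at the Brownian exit point from $\{w^\top ANw<1\}$. As $d\geq2$, this law has support $[-t_0,t_0]$. Hence there is a fixed $n_0$ such that, with conditional probability at least $c_*$, the cycle $n_0$ steps after a near one is good. Thus $\Nc'\geq c_*\Nc$.

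Next, fix $\Lambda>0$ with $\frac12|\kappa|^2\Lambda^2>\big|\nu+|\kappa|^2\big|\Lambda+\beta$. By \eqref{eq:db}, the process $e^{-\beta t-\Lambda|b_t|}$ increases in conditional mean over each cycle that is not near. Indeed, its drift contributes a positive term of order $\varepsilon^2$, whereas the fee contributes $O(\varepsilon^4)$. Over a near cycle, it decreases by at most $C\varepsilon e^{-\beta\tau_n}$. Summation gives
\[
e^{-\Lambda L}\geq e^{-\Lambda|b_{\tau_0}|}-C\varepsilon\Nc,
\]
so that $\Nc\geq c_*/\varepsilon$. Together with Step 3 and \eqref{eq:count}, this yields
\begin{equation}\label{eq:sum}
\E\sum_{\tau_n<\tau_*}e^{-\beta\tau_n}D_n\leq-c_*\lambda^{3/4}+O(\lambda).
\end{equation}

\emph{Step 5: The continuation.} By Theorem \ref{thm:main}, the utility obtained after $\tau_*$ is at least
\[
\big(\Phi-C\lambda^{3/4}e^{-b}R^{1/4}\big)(b_{\tau_*})-O(\lambda).
\]
Let $f=e^{s_+b/2}+e^{s_-b/2}$, so that $\D f\geq c_*f$. By \eqref{eq:db} and the same comparison of drift and fees, $e^{-\beta t-b_t}f(b_t)$ is a supermartingale along the trading times up to $\tau_*$. Therefore
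\[
\E\big[e^{-\beta\tau_*-b_{\tau_*}}R(b_{\tau_*})^{1/4};\ \tau_*<\infty\big]\leq C\sup_{|b|\geq L}\frac{R(b)^{1/4}}{f(b)}.
\]
The right side tends to zero as $L\to\infty$. We fix $L$ so large that the resulting loss is at most half of the gain in \eqref{eq:sum}. Summing over the cycles, we arrive at
\[
v^\lambda(x,y)\geq v(z)-\sqrt\lambda\,v'(z)\,\ell(g^{-1}(z))+\tfrac12c_*\lambda^{3/4}-O(\lambda).
\]
Since $v^\lambda\leq v(z)-v'(z)p^\lambda$ by concavity, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:zero}}

\emph{Step 1: The utility.} For $r=0$, we have $s_-=0$ and $\Theta(t)=|\nu|^{-1}\min\{1,e^{-s_+t}\}$. Let $I$ be smooth, with $I'>0$ and
\[
I(b)=\frac1{|b|\log^2|b|}\quad(b\leq-3),\qquad I(b)=e^b\quad(b\geq0).
\]
Define $U$ by $U'(I(b))=e^{-b}$. Since $I$ is integrable at $-\infty$, so is $e^b\widetilde U(e^{-b})$, by Fubini's theorem. The argument of Appendix \ref{app:A} therefore still gives $v\circ g=F$. Liquidating and consuming $I(b-\beta t)$, with $b$ sufficiently negative, shows that $v^\lambda>-\infty$ for $z>\lambda$. Lemma \ref{lem:ver} remains valid as well.

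The formula
\[
R(b)=|\nu|^{-1}\Big(I(b)+\int_0^\infty e^{-s_+t}I'(b+t)dt\Big)
\]
shows that $0\leq s\leq s_+$. It also shows that $R\sim I/|\nu|$ and $|R'|+|R''|=o(R)$ as $b\to-\infty$.

\emph{Step 2: A supersolution.} Let $K$ be a new large constant. For small $\lambda$, define $n>0$ by $R(-3n)=K\lambda$. Then $K\lambda\leq R\leq4K\lambda$ on $[-3n,-n]$. Put $J_i=[-3n+i,-n-i]$. Choose smooth cutoffs with derivatives bounded independently of $n$ such that
\[
1_{J_3}\leq\varphi\leq1_{J_2},\qquad1_{J_1}\leq\tilde\varphi\leq1_{J_0}.
\]
As $\Gamma(0)\neq0$, there are $\delta>0$ and a smooth, compactly supported $\psi:\R^d\to[0,1]$ with
\begin{equation}\label{eq:psi}
\tfrac14|\xi|^2+\tfrac12\Tr[\Gamma(0)^2\psi_{\xi\xi}]\geq2\delta .
\end{equation}
Indeed, take a small multiple of a function that equals $|\xi|^2$ on the unit ball.

Set $k=\delta\sqrt K\lambda(2\varphi-\tilde\varphi)$. Then $P'(b)=s_+|\nu|^{-1}\int_0^\infty e^{-s_+t}k(b+t)dt$, so that
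\[
|P'|+|P''|+|P'''|\lesssim\sqrt K\lambda\min\{1,e^{s_+(b+3n)}\}\lesssim K^{-1/2}R .
\]
Hence $G'=R(1+O(K^{-1/2}))$, and $G$ maps $\R$ onto $(0,\infty)$. With $b=G^{-1}(z)$, let
\[
\eta=\sigma^\top y/R(b)-\kappa,\qquad\xi=K^{1/4}\eta,\qquad W=\varphi(b)\psi(\xi).
\]
If $b\notin J_2$, then $W$ vanishes locally, and $H\leq k(b)\leq0$. If $b\in J_2$, then $|\hat b-b|\lesssim1/K$ and $\lambda|W_x|\lesssim K^{-3/4}$. Thus $\Psi_x>0$ and $c=I(-\log\Psi_x)\lesssim R$. For bounded $\xi$, the coordinates $b$ and $\eta$ have bounded coefficients under $\Lc_0^c$, and $\eta$ has diffusion matrix $\Gamma(0)+O(K^{-1/4}+s)$. Therefore, for all $\xi$,
\begin{align*}
\lambda\Lc_0^cW&=\sqrt K\lambda\big(\tfrac12\varphi\Tr[\Gamma(0)^2\psi_{\xi\xi}]+O(K^{-1/4}+s)\big),\\
\frac{|\zeta-G'(\hat b)\kappa|^2}{2G'(\hat b)}&\geq\sqrt K\lambda\big(\tfrac14|\xi|^2-O(K^{-1/2})\big).
\end{align*}
Moreover, $k(\hat b)=\delta\sqrt K\lambda(2\varphi(b)-1+O(1/K))$. Multiplying \eqref{eq:psi} by $\varphi\in[0,1]$, we obtain
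\[
H\leq\sqrt K\lambda\big(-\delta+O(K^{-1/4}+s)\big).
\]
This is negative for a fixed large $K$ and all small $\lambda$, because $s\to0$ at $-\infty$.

\emph{Step 3: Conclusion.} On $[-n,\infty)$, the function $P$ equals the constant $\bar P=|\nu|^{-1}\int k$. With $K$ fixed,
\[
\bar P\asymp\lambda n\asymp1/\log^2n\asymp1/\log^2\lambda .
\]
So $V=v(\cdot-\bar P)$ on $[G(-n),\infty)$, and $G(-n)\to0$. Lemma \ref{lem:ver} with $z_0=2\lambda$ gives $p^\lambda\geq\bar P-2\lambda$ for small $\lambda$. \qed

\appendix

\section{The Frictionless Problem}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:merton}]
The representation of $v$ is classical for smooth utilities \cite{klss}. We include the argument because no smoothness is assumed here. Let
\[
M_t=\exp\big(-rt-\kappa\cdot B_t-\tfrac12|\kappa|^2t\big),\qquad e^{-b_t}=e^{-b+\beta t}M_t .
\]
The market is complete, so a plan $c\geq0$ can be financed from $z$ if and only if $\E\int_0^\infty M_tc_tdt\leq z$ \cite[Section 3.9]{ks}. By Girsanov's theorem, $\E\int_0^\infty M_tf(b_t)dt=\D^{-1}f(b)$.

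Suppose that $\D^{-1}I<\infty$. The function $f=e^b\widetilde U(e^{-b})$ satisfies $f'-f=I$. It is bounded at $-\infty$, and $s_+>1$, so Fubini's theorem gives $\D^{-1}|f|<\infty$. By the definition of $\widetilde U$, the plan $I(b_t)$ is optimal for $z=g(b)$, and
\[
v(g(b))=e^{-b}(\D^{-1}f+g)(b).
\]
Inserting $(\D^{-1}f)'=\D^{-1}f+g$ into $\D\D^{-1}f=f$ shows that this equals $F(b)$. Since $I(-\infty)=0$ and $I(\infty)=\infty$, the range of $g$ is $(0,\infty)$.

If $\D^{-1}I$ is infinite somewhere, it is infinite everywhere. Apply the above argument to $U(\cdot\wedge n)$. Then $g_n\uparrow\infty$ pointwise, so $v_n'(2z)\to\infty$. Hence $v(2z)\geq U(rz)/\beta+zv_n'(2z)\to\infty$.

We turn to the estimates. By Tonelli's theorem, $R(b)=\int\Theta(t-b)\,dI(t)>0$. The logarithmic derivative of $b\mapsto\Theta(t-b)$ takes only the values $s_\pm$. Hence $s_-\leq s\leq s_+$, and likewise $R\leq s_+g$ if $I\geq0$. Next, $I-rg=-(\nu+\frac12|\kappa|^2s)R=O(R)$. The bounds on $s$ also imply
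\begin{equation}\label{eq:decay}
\Theta(t)\big(R(b+t)/R(b)\big)^\alpha\lesssim e^{-c_*|t|},\qquad0\leq\alpha\leq1/2,
\end{equation}
which gives $\ell+|\ell'|\lesssim\sqrt R$.

For a profile, the inequality $\D R=I'\geq0$ reads $\frac12|\kappa|^2s'\leq\chi(s)$. So $s$ is bounded and $s'$ is bounded from above. Consequently, $\int_b^{b+1}|s'|\lesssim1$. Together with \eqref{eq:decay}, this proves \eqref{eq:bv}.
\end{proof}

Monotone convergence gives $v(0+)=U(0)/\beta$. For $z>\lambda$, liquidating and consuming the interest shows that
\[
v(0+)<U(r(z-\lambda))/\beta\leq v^\lambda(x,y)\leq v(z).
\]
As $v$ is continuous and strictly increasing, $p^\lambda$ is well defined.

\section{Pointwise Estimates}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
\emph{Step 1: The scale.} Let $h(b)$ be the largest $t>0$ such that
\[
t^2\big(t+|\Gamma(s(b'))|\big)\leq\eps(b')^2\qquad\text{whenever }|b'-b|\leq t.
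\]
Then $h$ is $1$-Lipschitz and $h\leq\eps^{2/3}\leq K^{-1/6}$. If $\Gamma$ does not vanish on $[s_-,s_+]$, then also $h\lesssim\eps$. For $t=h(b)$, equality holds at some $b'$. Since $\log\eps$ is Lipschitz and $\Gamma(s)$ is bounded, this gives $h\gtrsim\eps$.

Define a grid by $\int_0^{b_i}db/h=i/10$, $i\in\mathbb Z$, and put $h_i=h(b_i)$. Across each cell, $\log h$ changes by at most $1/10$. So both cells adjacent to $b_i$ have lengths between $h_i/20$ and $h_i/5$. In particular, they lie in $\mathcal J_i=[b_i-h_i,b_i+h_i]$. Set
\[
o_i=h_i+\operatorname*{osc}_{\mathcal J_i}s,\qquad\omega_i=\sum_{n\in\mathbb Z}2^{-|i-n|}o_n .
\]
Since $|\Gamma(s)-\Gamma(\tilde s)|=|\kappa|^2|s-\tilde s|$, the definition of $h$ yields
\[
(|\Gamma(s)|+o_i)h_i^2\asymp\eps(b_i)^2\qquad\text{on }\mathcal J_i .
\]
For large $K$, the ratio $\eps^2/h^2$ changes by a factor of at most $e^{3/10}<2$ across each cell. Hence
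\[
o_i\leq\omega_i\lesssim\min\{1,\eps(b_i)^2/h_i^2\},\qquad\omega_{i\pm1}\leq2\omega_i .
\]

\emph{Step 2: Smoothing.} Take a smooth partition of unity $(\psi_i)$ with $\psi_i$ supported in $[b_{i-1},b_{i+1}]$ and $|\psi_i^{(j)}|\lesssim h_i^{-j}$ for $j\leq3$. Let $T_i$ be the tangent line to $\log R$ at $b_i$, and define
\[
\omega=\sum_i\psi_i\omega_i,\qquad\log\hat R=\sum_i\psi_iT_i .
\]
Then \eqref{eq:s1} and the bounds on $\omega^{(j)}$ follow from Step 1. On $[b_i,b_{i+1}]$, we have $\log\hat R=T_i+\psi_{i+1}(T_{i+1}-T_i)$. There, $|T_n-\log R|\lesssim h\omega$ and $|T_n'-s|\lesssim\omega$ for $n=i,i+1$. This proves \eqref{eq:s2}.

\emph{Step 3: The integral bound.} Fix $b$ and let $f(t)=\Theta(t-b)\sqrt{R(t)}$. Then $\log f$ is Lipschitz. For large $K$, the product $fh$ thus changes by a factor of at most $e^{1/5}$ across each cell. As $o_n\leq\int_{\mathcal J_n}(1+|s'|)$, we get
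\[
\int f\omega\lesssim\sum_if(b_i)h_i\omega_i\lesssim\sum_nf(b_n)h_no_n\lesssim\int f(t)(1+|s'(t)|)\sum_{n:\,t\in\mathcal J_n}h_n\,dt .
\]
The cells $[b_n,b_{n+1})$ with $t\in\mathcal J_n$ are disjoint and lie within distance $C\eps(t)^\vartheta$ of $t$. So the last sum is $O(\eps(t)^\vartheta)$. Now \eqref{eq:bv}, with $\alpha=1/2-\vartheta/4$, gives \eqref{eq:s3}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{af} J.~V. Alcala and A.~Fahim. Balancing small fixed and proportional transaction cost in trading strategies. arXiv:1304.7562, 2013.

\bibitem{ams} A.~Altarovici, J.~Muhle-Karbe, and H.~M. Soner. Asymptotics for fixed transaction costs. \emph{Finance Stoch.}, 19:363--414, 2015.

\bibitem{ars} A.~Altarovici, M.~Reppen, and H.~M. Soner. Optimal consumption and investment with fixed and proportional transaction costs. \emph{SIAM J. Control Optim.}, 55:1673--1710, 2017.

\bibitem{aw} C.~Atkinson and P.~Wilmott. Portfolio management with transaction costs: an asymptotic analysis of the Morton and Pliska model. \emph{Math. Finance}, 5:357--367, 1995.

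\bibitem{baumol} W.~J. Baumol. The transactions demand for cash: an inventory theoretic approach. \emph{Quart. J. Econ.}, 66:545--556, 1952.

\bibitem{crt} J.~Cai, M.~Rosenbaum, and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.}, 27:2455--2514, 2017.

\bibitem{feodoria} M.-R. Feodoria. \emph{Optimal investment and utility indifference pricing in the presence of small fixed transaction costs}. PhD thesis, Universit\"at Kiel, 2016.

\bibitem{gl} E.~Gobet and N.~Landon. Almost sure optimal hedging strategy. \emph{Ann. Appl. Probab.}, 24:1652--1690, 2014.

\bibitem{js} K.~Jane\v cek and S.~E. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. \emph{Finance Stoch.}, 8:181--206, 2004.

\bibitem{kmk} J.~Kallsen and J.~Muhle-Karbe. The general structure of optimal investment and consumption with small transaction costs. \emph{Math. Finance}, 27:659--703, 2017.

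\bibitem{klss} I.~Karatzas, J.~P. Lehoczky, S.~P. Sethi, and S.~E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Math. Oper. Res.}, 11:261--294, 1986.

\bibitem{ks} I.~Karatzas and S.~E. Shreve. \emph{Methods of Mathematical Finance}. Springer, 1998.

\bibitem{korn} R.~Korn. Portfolio optimisation with strictly positive transaction costs and impulse control. \emph{Finance Stoch.}, 2:85--114, 1998.

\bibitem{lmw} A.~W. Lo, H.~Mamaysky, and J.~Wang. Asset prices and trading volume under fixed transactions costs. \emph{J. Polit. Econ.}, 112:1054--1090, 2004.

\bibitem{pst} D.~Possama\"i, H.~M. Soner, and N.~Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations}, 40:2005--2046, 2015.

\bibitem{st} H.~M. Soner and N.~Touzi. Homogenization and asymptotics for small transaction costs. \emph{SIAM J. Control Optim.}, 51:2893--2921, 2013.

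\end{thebibliography}

\end{document}
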